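# A SHORT PROOF OF THE BASIC ERROR BOUND FOR THE STIV ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns linear models with $K$ regressors, possibly endogenous, and $L$ instruments, where $K$, $L$, and the sample size are arbitrary. The main theorem of Gautier, Rose, and Tsybakov bounds the error of the STIV estimator on the event that the normalized sample moments are small at the true parameter. We prove it, with the same constants, from one chain of inequalities and one triangle inequality. The two terms of the minimum in their bound turn out to bound a single number, the average of the true and estimated noise levels. As in the original argument, the sensitivities have to be taken over cones. The same chain gives their bound for nonsparse vectors, their confidence sets under a sparsity certificate, and, when sample second moments are close to their means, their rates for sparse vectors. It also gives a confidence set which is contained in theirs and can be bounded when theirs is not.

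## 1. Introduction

Consider the linear model

$$y_i=x_i^\top\beta+u_i,\qquad \mathbb E[z_iu_i]=0,\qquad i=1,\dots,n,\tag{1.1}$$

where $x_i\in\mathbb R^K$ may be correlated with $u_i$, $z_i\in\mathbb R^L$ is a vector of instruments, and $\beta$ lies in a known set $\mathcal R$. Gautier, Rose, and Tsybakov (2018), henceforth GRT, estimate $\beta$ by the Self-Tuned Instrumental Variables (STIV) estimator, which goes back to Gautier and Tsybakov (2011). Their Theorem 4.1 bounds its error for every homogeneous loss and every value of the tuning parameter, without any assumption on the strength of the instruments. Their confidence sets, rates, and selection results for sparse vectors rest on this bound, and we refer to it as their main theorem.

The ingredients of such bounds have a long history. Confining the error to a cone is the method of Candès and Tao (2007) and Bickel, Ritov, and Tsybakov (2009). The sensitivities are due to Gautier and Tsybakov (2011) and are close to the cone invertibility factors of Ye and Zhang (2010). They are also used by Gautier and Tsybakov (2013) and Belloni, Chernozhukov, Hansen, and Newey (2017). Belloni, Chernozhukov, and Wang (2011) handle an unknown noise level through the gradient of the residual norm, and Sun and Zhang (2012) compare the estimated and oracle noise levels. Petersen and Jung (2020) study $\ell_1$-penalized regression with an arbitrary norm as the loss, under a null space property.

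We look at the STIV estimator from this last point of view. It is a penalized regression for a norm $N$ which dominates the Euclidean norm, and the event on which GRT work says that the two norms agree at the noise vector. The Cauchy–Schwarz inequality then bounds the estimated noise level from below, and optimality bounds it from above. This one chain yields the cone condition and both correction factors in the theorem.

The original proof is already elementary, and the gain is one of length and structure. Section 4.3 says what is removed and what is shared. Theorems 4.1, 4.2, 5.1, and 6.1 carry the numbers of their counterparts in GRT, the last corresponding to item (i) there. Theorem 7.1 is a refinement. We do not treat the variants of the estimator or the two-stage confidence bands. All proofs are in the appendix, and none uses a result of GRT.

## 2. Preliminaries

**2.1. Notations.** The data are stacked in $\mathbf Y\in\mathbb R^n$ and in matrices $\mathbf X$ and $\mathbf Z$ with nonzero columns $\mathbf X_k$ and $\mathbf Z_j$. On $\mathbb R^n$ we use $\langle a,b\rangle=a^\top b/n$ and $\|a\|=\langle a,a\rangle^{1/2}$. The diagonal matrices $\widehat{\mathbf D}_X$ and $\widehat{\mathbf D}_Z$ have entries $\|\mathbf X_k\|^{-1}$ and $\|\mathbf Z_j\|^{-1}$, and we set

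$$\widetilde{\mathbf X}=\mathbf X\widehat{\mathbf D}_X,\qquad \widetilde{\mathbf Z}=\mathbf Z\widehat{\mathbf D}_Z,\qquad \widehat\Psi=\widetilde{\mathbf Z}^\top\widetilde{\mathbf X}/n.$$

For $\delta\in\mathbb R^K$, $|\delta|_q$ is its $\ell_q$-norm and $J(\delta)\subseteq[K]=\{1,\dots,K\}$ its support. The vector $\delta_J$ agrees with $\delta$ on $J$ and vanishes elsewhere. The set $P\subseteq[K]$ indexes the penalized coefficients, and $I\subseteq[K]$ indexes regressors which are also columns of $\mathbf Z$. Given $r>0$, which may depend on the data, let

$$g(\delta)=r|\delta_I|_1+|\delta_{I^c}|_1.$$

A cone is a set stable under multiplication by positive scalars. We denote by $\mathcal R_D$ any cone containing $\mathcal R-\mathcal R$, and by $\mathcal L$ the set of losses $l:\mathbb R^K\to[0,\infty)$ such that $l(t\delta)=t\,l(\delta)$ for $t>0$.

**2.2. Conventions.** We write $a_+=\max(a,0)$, $\inf\emptyset=\infty$, and $1/\infty=0$. An upper bound with a vanishing denominator is read as $+\infty$.

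## 3. The STIV Estimator as a Regression in One Norm

For $w\in\mathbb R^n$, define the norm

$$N(w)=\max\Big(\|w\|,\ r^{-1}\max_{j\in[L]}|\langle\widetilde{\mathbf Z}_j,w\rangle|\Big).$$

GRT minimize $|\widehat{\mathbf D}_X^{-1}b_P|_1+ct$ over $b\in\mathcal R$ and $t\ge0$, subject to $\|\mathbf Y-\mathbf Xb\|\le t$ and $|\widetilde{\mathbf Z}^\top(\mathbf Y-\mathbf Xb)/n|_\infty\le rt$. The two constraints say that $N(\mathbf Y-\mathbf Xb)\le t$, so their definition is equivalent to the following one.

**Definition 3.1.** For $c>0$, a STIV estimator is any pair

$$\widehat\beta\in\operatorname*{argmin}_{b\in\mathcal R}\Big(|\widehat{\mathbf D}_X^{-1}b_P|_1+cN(\mathbf Y-\mathbf Xb)\Big),\qquad \widehat\sigma=N(\mathbf Y-\mathbf X\widehat\beta).$$

The elimination of $t$ is not new. It is Remark 3.1 of GRT when $P=\emptyset$ and, as far as we recall, appears for general $P$ in Gautier and Rose (2021).

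For $\beta\in\mathcal R$, we write

$$u=\mathbf Y-\mathbf X\beta,\qquad \widehat u=\mathbf Y-\mathbf X\widehat\beta,\qquad \Delta=\widehat{\mathbf D}_X^{-1}(\widehat\beta-\beta),\qquad \sigma=\|u\|,\qquad \overline\sigma=\frac{\widehat\sigma+\|\widehat u\|}2.$$

Thus $u-\widehat u=\widetilde{\mathbf X}\Delta$, and $\sigma^2$ is the quantity $\widehat Q(\beta)$ of GRT. Their event is

$$\mathcal G=\Big\{\max_{j\in[L]}|\langle\widetilde{\mathbf Z}_j,u\rangle|\le r\|u\|\Big\}=\{N(u)=\|u\|\}.$$

**Remark 3.1.** The bounds below are deterministic on the stated events, so they apply to every choice of $r$ in GRT. Here is one choice. Efron (1969) shows that $\mathbb P\big(|\sum_i\eta_i|>t(\sum_i\eta_i^2)^{1/2}\big)\le2e^{-t^2/2}$ for independent symmetric $\eta_i$ and $t>0$. If the vectors $z_iu_i$ are independent and symmetric, a union bound then gives $\mathbb P(\mathcal G)\ge1-\alpha$ for $r=\max_{i,j}|\widetilde{\mathbf Z}_{ij}|\sqrt{2\ln(2L/\alpha)/n}$.

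## 4. Sensitivities and Error Bounds

**4.1. Definitions.** For $J\subseteq[K]$, GRT introduce the cones

$$\begin{aligned}
\widehat C_J&=\big\{\delta:\ \widehat{\mathbf D}_X\delta\in\mathcal R_D,\ \ \delta_{J^c\cap J(\widehat\beta)^c}=0,\ \ |\delta_{J^c\cap P}|_1\le|\delta_{J\cap P}|_1+cg(\delta)\big\},\\
\widehat C_{\gamma,J}&=\big\{\delta:\ \widehat{\mathbf D}_X\delta\in\mathcal R_D,\ \ |\delta_{J^c\cap P}|_1\le2|\delta_{J\cap P}|_1+2cg(\delta)+|\delta_{P^c}|_1\big\}.
\end{aligned}$$

The sensitivity of $l\in\mathcal L$ is $\widehat\kappa_{l,J}=\inf\{|\widehat\Psi\delta|_\infty:\delta\in\widehat C_J,\ l(\delta)=1\}$. By homogeneity,

$$l(\delta)\le|\widehat\Psi\delta|_\infty/\widehat\kappa_{l,J}\qquad\text{for all }\delta\in\widehat C_J.\tag{4.1}$$

We write $\widehat\kappa_{q,T,J}$ when $l(\delta)=|\delta_T|_q$ and $\widehat\kappa_{\sigma,J}$ when $l=g/r$. The letter $\widehat\gamma$ replaces $\widehat\kappa$ when the cone is $\widehat C_{\gamma,J}$, and $\widehat\gamma_{Q,J}$ corresponds to

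$$l_Q(\delta)=\min\Big(|\delta_P|_1,\ \tfrac12\big(3|\delta_{J\cap P}|_1+cg(\delta)+|\delta_{P^c}|_1\big)\Big).$$

**4.2. The Bounds.** The first result is the main theorem.

**Theorem 4.1.** *Let $\beta\in\mathcal R$ and $J=J(\beta)$. On $\mathcal G$, for every $c>0$, every STIV estimator, and every $l\in\mathcal L$,*

$$l(\Delta)\le\frac{r(\sigma+\widehat\sigma)}{\widehat\kappa_{l,J}}\le\frac{2r}{\widehat\kappa_{l,J}}\min\left(\overline\sigma\Big(1-\frac{r^2}{\widehat\kappa_{\sigma,J}}\Big)_+^{-1},\ \sigma\Big(1-\frac{r}{c\,\widehat\kappa_{1,J\cap P,J}}\Big)_+^{-1}\right).$$

The inequality between the outer terms is the statement of GRT. The middle term explains the minimum: each of its arguments is an upper bound on $(\sigma+\widehat\sigma)/2$. The next result does not involve the support of $\beta$.

**Theorem 4.2.** *Let $\beta\in\mathcal R$. On $\mathcal G$, for every $c>0$, every STIV estimator, $q\in[1,\infty]$, and $T,J\subseteq[K]$,*

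$$|\Delta_T|_q\le2\max\left(\frac r{\widehat\gamma_{q,T,J}}\min\left(\overline\sigma\Big(1-\frac{r^2}{\widehat\gamma_{\sigma,J}}\Big)_+^{-1},\ \sigma\Big(1-\frac r{c\,\widehat\gamma_{Q,J}}\Big)_+^{-1}\right),\ 3|\widehat{\mathbf D}_X^{-1}\beta_{J^c\cap P}|_1\right).$$

**Remark 4.1.** Two points of our formulation are needed for Theorem 4.1 to be true. Neither restricts $\mathcal R$.

(a) GRT allow $\mathcal R_D=\mathcal R-\mathcal R$ even when this set is not a cone. Their inequality (4.5) rescales vectors, which amounts to passing to the generated cone, and this cannot be avoided. Take $K=L=1$, $\mathbf X=\mathbf Z=(1,1)^\top$, $P=\emptyset$, $\mathcal R=[-1,1]$, $\beta=0$, and $\mathbf Y=(\epsilon+1,\epsilon-1)^\top$. For small $\epsilon>0$, $\mathcal G$ holds and $\widehat\beta=\epsilon$. The loss $|\delta|/3$ never equals $1$ on $[-2,2]$, so its sensitivity over that set is infinite and the bound would force $\widehat\beta=0$.

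(b) A vanishing denominator must give $+\infty$ even if the numerator vanishes. If $u=0$, $P=\emptyset$, $\mathcal R=\mathbb R^K$, and two regressors coincide, then $\sigma=\widehat\sigma=0$ but $\widehat\beta$ need not equal $\beta$.

**4.3. Comparison with the Original Proof.** GRT check feasibility of the true parameter, derive a basic inequality, and compute a subgradient of $b\mapsto\widehat Q(b)^{1/2}$ to reach the cone. They then set up and solve two implicit inequalities for $|\widehat\Psi\Delta|_\infty$, one for each term of the minimum. These are their steps (A.7)–(A.14).

In Section A.1 there is no constraint set and no subdifferential. The quantity $|\widehat\Psi\Delta|_\infty$ is bounded once, explicitly, and each correction factor then takes one line. For the rates, we also dispense with the comparison of sample and population sensitivities in their Proposition 6.1.

The underlying elementary estimates are shared. In particular, our triangle inequality is their (A.8), and pairing with $u/\|u\|$ does the work of their subgradient. We know of no shorter proof, although our line-by-line comparison is with the 2018 text and not with the later revision of Gautier and Rose (2021).

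## 5. Confidence Sets Under a Sparsity Certificate

Assume that $\mathcal R_D=-\mathcal R_D$, which holds for the cone generated by $\mathcal R-\mathcal R$. Given an integer $s\ge0$ and $k\in[K]$, let $\widehat B(k)$ be the set of $(\delta,w)\in\mathbb R^K\times\mathbb R^K$ such that

$$\widehat{\mathbf D}_X\delta\in\mathcal R_D,\qquad |\delta_m|\le w_m\le\delta_k\ \ (m\in[K]),\qquad |w|_1\le2sw_k+|w_{P^c}|_1+cg(w).$$

Following Table 1 of GRT, let $\widehat\kappa_l(s)$ be the infimum of $|\widehat\Psi\delta|_\infty$ over $k\in[K]$ and $(\delta,w)\in\widehat B(k)$, subject to:

- $\delta_k=1$, if $l=|\cdot|_\infty$;
- $\lambda^\top\delta=\pm1$, if $l(\delta)=|\lambda^\top\delta|$;
- $|w|_1=1$, if $l=|\cdot|_1$;
- $g(w)=r$, if $l=g/r$, in which case we write $\widehat\kappa_\sigma(s)$.

When $\mathcal R_D$ is a linear subspace, each value is obtained from $K$ or $2K$ linear programs. For any other $l\in\mathcal L$, $\widehat\kappa_l(s)$ stands for any nonnegative lower bound on $\min_{|J\cap P|\le s}\widehat\kappa_{l,J}$.

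**Theorem 5.1.** *Let $\mathcal R_D=-\mathcal R_D$ and $\beta\in\mathcal R$. On $\mathcal G$, for every $s\ge|J(\beta)\cap P|$, every $c>0$, every STIV estimator, and every $l\in\mathcal L$,*

$$l(\Delta)\le\frac{2r\overline\sigma}{\widehat\kappa_l(s)}\Big(1-\frac{r^2}{\widehat\kappa_\sigma(s)}\Big)_+^{-1}.\tag{5.1}$$

The right-hand side is observable. These inequalities therefore define simultaneous confidence sets with coverage at least $\mathbb P(\mathcal G)$.

## 6. Rates of Convergence

Assume that second moments are finite. Let $\mathbf D_X$ and $\mathbf D_Z$ be diagonal with entries $(\mathbb E\|\mathbf X_k\|^2)^{-1/2}$ and $(\mathbb E\|\mathbf Z_j\|^2)^{-1/2}$. Set $\Psi=\mathbf D_Z\mathbb E[\mathbf Z^\top\mathbf X/n]\mathbf D_X$ and $\sigma_U^2=\mathbb E\|u\|^2$. For constants $\overline r,r_\Psi,\tau,\tau_X,\tau_Z\in(0,1)$, let $\mathcal G_\Psi$ be the event on which, for all $j$ and $k$,

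$$r\le\overline r,\qquad |\sigma^2-\sigma_U^2|\le\tau\sigma_U^2,\qquad \big|(\mathbf D_Z\mathbf Z^\top\mathbf X\mathbf D_X/n-\Psi)_{jk}\big|\le r_\Psi,$$

$$\big|(\mathbf D_X)_{kk}^2\|\mathbf X_k\|^2-1\big|\le\tau_X,\qquad (\mathbf D_Z)_{jj}^2\|\mathbf Z_j\|^2\le1+\tau_Z.$$

These are the deviation bounds under which GRT state their rates. Let $\overline g$ be $g$ with $\overline r$ in place of $r$, and set

$$\rho=\sqrt{\frac{1-\tau_X}{1+\tau_X}},\qquad \mu=\sqrt{(1+\tau_X)(1+\tau_Z)},$$

$$C_J=\big\{\delta:\ \mathbf D_X\delta\in\mathcal R_D,\ \ \rho|\delta|_1\le2|\delta_{J\cap P}|_1+|\delta_{P^c}|_1+c\overline g(\delta)\big\}.$$

The population sensitivities $\kappa$ are defined as in Section 4.1 from $\Psi$, $C_J$, and $\overline g/\overline r$. Finally, let

$$\Theta_\kappa(J)=\mu\Big(1-\frac{r_\Psi}{\kappa_{1,[K],J}}-\frac{\mu\overline r}{c\,\kappa_{1,J\cap P,J}}\Big)_+^{-1}.$$

**Theorem 6.1.** *Let $\beta\in\mathcal R$, $J=J(\beta)$, and $c>0$ be such that $\Theta_\kappa(J)<\infty$. Set $B=2\overline r\sigma_U\sqrt{1+\tau}\,\Theta_\kappa(J)$. On $\mathcal G\cap\mathcal G_\Psi$, for every STIV estimator and every $l\in\mathcal L$,*

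$$\sqrt{1+\tau_X}\;l\big(\mathbf D_X^{-1}(\widehat\beta-\beta)\big)\le\frac B{\kappa_{l,J}},$$

$$\sigma_U\sqrt{1-\tau}-\frac{\overline rB}{\kappa_{\sigma,J}}\le\|\widehat u\|\le\widehat\sigma\le\sigma_U\sqrt{1+\tau}+\frac B{c\,\kappa_{1,J\cap P,J}}.$$

When $\Theta_\kappa(J)=\infty$, the bounds of GRT are void. Their first inequality has the smaller factor $\sqrt{1-\tau_X}$ on the left.

## 7. A Refinement Through the Dual Norm

The proof of Theorem 4.1 uses $g$ only as an upper bound on an inner product. It can be replaced there by the dual norm $N_*(w)=\max\{\langle e,w\rangle:N(e)\le1\}$. This maximum is the dual program of the Square-root Lasso of $w$ on the instruments (see Theorem 2 in Belloni, Chernozhukov, and Wang (2011)). Define

$$\widehat C(s)=\bigcup_{|J\cap P|\le s}\widehat C_J,\qquad \widehat A(s)=\big\{\delta\in\widehat C(s):\ N(\widetilde{\mathbf X}\delta)-N_*(\widetilde{\mathbf X}\delta)\le2\overline\sigma\big\}.$$

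**Theorem 7.1.** *Let $\mathcal R_D=-\mathcal R_D$ be closed. For every $c>0$, every STIV estimator, and every integer $s\ge0$:*

*(i) if $\beta\in\mathcal R$ and $|J(\beta)\cap P|\le s$, then $\Delta\in\widehat A(s)$ on $\mathcal G$;*

*(ii) every element of $\widehat A(s)$ satisfies the bounds (5.1);*

*(iii) $\widehat A(s)$ is bounded if and only if $|\widehat\Psi\delta|_\infty>r\|\widetilde{\mathbf X}\delta\|$ for every nonzero $\delta\in\widehat C(s)$.*

Item (iii) is analogous to the fact that Anderson–Rubin sets are bounded exactly when a first-stage rank test rejects (see, e.g., Londschien and Bühlmann (2024)). We do not claim that $\widehat A(s)$ can be projected as cheaply as the sets of Section 5.

**Example 7.1.** Let $I=P=\emptyset$ and $\mathcal R=\mathbb R^K$, so that $\widehat C(s)=\mathbb R^K$. Suppose that the columns of $\widetilde{\mathbf X}$ are orthonormal and that $\widehat\Psi$ is $\psi>0$ times the identity. Then $\widehat\kappa_{\sigma,[K]}=r\psi/K$, so (5.1) is infinite unless $\psi>rK$. By (iii), $\widehat A(s)$ is bounded as soon as $\psi>r\sqrt K$.

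## Appendix

### A.1. Proof of Theorem 4.1

Let $e=u/\sigma$, with $e=0$ if $u=0$. On $\mathcal G$ we have $N(u)=\sigma$ and $N(e)\le1$. Hence $|\langle e,\widetilde{\mathbf X}_k\rangle|$ is at most $1$ for every $k$, and at most $r$ for $k\in I$. Since $\widehat u=u-\widetilde{\mathbf X}\Delta$,

$$\sigma-g(\Delta)\ \le\ \langle e,\widehat u\rangle\ \le\ \|\widehat u\|\ \le\ \widehat\sigma\ \le\ \sigma+\frac{|\Delta_{J\cap P}|_1-|\Delta_{J^c\cap P}|_1}c.\tag{A.1}$$

The last step is optimality. It gives $c(\widehat\sigma-\sigma)\le\sum_{k\in P}\|\mathbf X_k\|(|\beta_k|-|\widehat\beta_k|)$, where the $k$th term is at most $|\Delta_k|$ and equals $-|\Delta_k|$ if $k\notin J$.

The two ends of (A.1) show that $\Delta\in\widehat C_J$, the other two conditions in $\widehat C_J$ being automatic. Put $S=\sigma+\widehat\sigma$. The triangle inequality gives $|\widehat\Psi\Delta|_\infty\le rN(u-\widehat u)\le rS$, so by (4.1),

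$$l(\Delta)\le rS/\widehat\kappa_{l,J}\qquad\text{for every }l\in\mathcal L.\tag{A.2}$$

Using (A.2) in the left and right parts of (A.1), whenever the sensitivity involved is positive, we get

$$2\overline\sigma\ge S-g(\Delta)\ge S\Big(1-\frac{r^2}{\widehat\kappa_{\sigma,J}}\Big),\qquad 2\sigma\ge S-\frac{|\Delta_{J\cap P}|_1}c\ge S\Big(1-\frac r{c\,\widehat\kappa_{1,J\cap P,J}}\Big).\tag{A.3}$$

Thus both terms of the minimum are at least $S/2$. ∎

### A.2. Proofs of the Other Results

We will use twice the following form of the cone condition, obtained by adding $|\delta_{J\cap P}|_1+|\delta_{P^c}|_1$ to both sides:

$$|\delta|_1\le2|\delta_{J\cap P}|_1+|\delta_{P^c}|_1+cg(\delta)\qquad\text{for }\delta\in\widehat C_J.\tag{A.4}$$

**Proof of Theorem 4.2.** Let $a=|\widehat{\mathbf D}_X^{-1}\beta_{J^c\cap P}|_1$. Since $|\Delta_T|_q\le|\Delta|_1$, we may assume that $|\Delta|_1>6a$.

Only the last step of (A.1) changes. For $k\in J^c\cap P$, the $k$th term of the sum is at most $2\|\mathbf X_k\||\beta_k|-|\Delta_k|$. Using $2a<|\Delta|_1/3$, we obtain

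$$-cg(\Delta)\le c(\widehat\sigma-\sigma)\le|\Delta_{J\cap P}|_1-|\Delta_{J^c\cap P}|_1+2a\le\tfrac43|\Delta_{J\cap P}|_1-\tfrac23|\Delta_{J^c\cap P}|_1+\tfrac13|\Delta_{P^c}|_1.$$

The two ends give $|\Delta_{J^c\cap P}|_1\le2|\Delta_{J\cap P}|_1+\frac32cg(\Delta)+\frac12|\Delta_{P^c}|_1$, so $\Delta\in\widehat C_{\gamma,J}$. Together with $c(\widehat\sigma-\sigma)\le|\Delta_P|_1$, the display also gives $c(\widehat\sigma-\sigma)\le l_Q(\Delta)$. Hence (A.2) and (A.3) hold with $\widehat\gamma$ in place of $\widehat\kappa$ and $l_Q(\Delta)$ in place of $|\Delta_{J\cap P}|_1$. Taking $l(\delta)=|\delta_T|_q$ completes the proof. ∎

**Proof of Theorem 5.1.** By Theorem 4.1, it suffices to show that $\widehat\kappa_l(s)\le\widehat\kappa_{l,J}$ for the four listed losses when $|J\cap P|\le s$. We follow the relaxation of GRT.

Take $\delta\in\widehat C_J$ with $l(\delta)=1$, and let $k$ maximize $|\delta_k|$. Changing the sign of $\delta$ if needed, assume that $\delta_k>0$. Set $w_m=|\delta_m|$ for $m\in[K]$. Since $|\delta_{J\cap P}|_1\le sw_k$, (A.4) gives $(\delta,w)\in\widehat B(k)$, and this pair satisfies the required normalization. Thus $\widehat\kappa_l(s)\le|\widehat\Psi\delta|_\infty$. ∎

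**Proof of Theorem 6.1.** Let $\delta=\sqrt{1+\tau_X}\,\mathbf D_X^{-1}(\widehat\beta-\beta)$. On $\mathcal G_\Psi$ we have $\rho|\delta_k|\le|\Delta_k|\le|\delta_k|$ for all $k$, so (A.4) for $\Delta$ gives $\delta\in C_J$. Moreover,

$$\mathbf D_Z(\mathbf Z^\top\mathbf X/n)\mathbf D_X\delta=\sqrt{1+\tau_X}\,\mathbf D_Z\widehat{\mathbf D}_Z^{-1}\widehat\Psi\Delta.$$

Using $|\widehat\Psi\Delta|_\infty\le\overline rS$ and then the last step of (A.1), we find

$$|\Psi\delta|_\infty\le\mu\overline rS+r_\Psi|\delta|_1\le2\mu\overline r\sigma+\frac{\mu\overline r}c|\delta_{J\cap P}|_1+r_\Psi|\delta|_1\le2\mu\overline r\sigma+\Big(\frac{\mu\overline r}{c\,\kappa_{1,J\cap P,J}}+\frac{r_\Psi}{\kappa_{1,[K],J}}\Big)|\Psi\delta|_\infty.$$

Therefore $|\Psi\delta|_\infty\le B$ and $l(\delta)\le B/\kappa_{l,J}$, which is the first claim. In particular,

$$g(\Delta)\le\overline g(\delta)\le\overline rB/\kappa_{\sigma,J},\qquad |\Delta_{J\cap P}|_1\le B/\kappa_{1,J\cap P,J}.$$

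Inserting these two bounds in (A.1) gives the second claim. ∎

**Proof of Theorem 7.1.** (i) We know that $\Delta\in\widehat C_{J(\beta)}\subseteq\widehat C(s)$. With $e$ as in Section A.1,

$$N(u-\widehat u)-N_*(u-\widehat u)\le\sigma+\widehat\sigma-\langle e,u-\widehat u\rangle=\widehat\sigma+\langle e,\widehat u\rangle\le2\overline\sigma.$$

(ii) The bounds on $|\langle e,\widetilde{\mathbf X}_k\rangle|$ in Section A.1 hold whenever $N(e)\le1$, so $N_*(\widetilde{\mathbf X}\delta)\le g(\delta)$. We may assume that $\widehat\kappa_\sigma(s)>r^2$. For $\delta\in\widehat A(s)$,

$$2r\overline\sigma\ge|\widehat\Psi\delta|_\infty-rg(\delta)\ge|\widehat\Psi\delta|_\infty\big(1-r^2/\widehat\kappa_\sigma(s)\big).$$

The claim follows from (4.1) and the inequality $\widehat\kappa_l(s)\le\widehat\kappa_{l,J}$, valid when $|J\cap P|\le s$.

(iii) We have $N_*\le\|\cdot\|\le N$. If $N(w)=\|w\|\ne0$, the choice $e=w/\|w\|$ shows that $N_*(w)=N(w)$. Hence the function $\delta\mapsto N(\widetilde{\mathbf X}\delta)-N_*(\widetilde{\mathbf X}\delta)$, which is continuous, nonnegative, and positively homogeneous, vanishes exactly when $|\widehat\Psi\delta|_\infty\le r\|\widetilde{\mathbf X}\delta\|$.

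If it vanishes at a nonzero point of $\widehat C(s)$, then $\widehat A(s)$ contains a ray. Otherwise it is bounded away from zero on the compact set $\{\delta\in\widehat C(s):|\delta|_2=1\}$, and $\widehat A(s)$ is bounded. ∎
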